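# A short uniqueness proof for tensor decompositions with several block-Hankel factors in blind system identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fourth-order output cumulants of a finite impulse response system with independent, white, non-Gaussian inputs form a tensor with banded block-Hankel factors. Van Eeghem, Sørensen and De Lathauwer proved that this structured decomposition is minimal and unique if three explicit matrices have full column rank. Their proof relies on a uniqueness theorem for block-Hankel factorizations and on one for the canonical polyadic decomposition. We give a short proof that needs only the zero pattern of the factors, a dimension count and the Cauchy–Binet formula. It shows that, for cumulant tensors, the rank condition on the shifted factors can be omitted. For block-Hankel factors that need not be banded or equal, we give a self-contained proof under all three conditions.**

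***Index Terms*—tensors, block-Hankel structure, uniqueness, blind system identification, cumulants, compound matrices.**

## I. Introduction

Much of the value of tensors in signal processing comes from the uniqueness of their decompositions. The standard example is the canonical polyadic decomposition (CPD), whose rank-1 terms are determined by the tensor under mild conditions [1]–[3]. When the factors are structured, one asks for uniqueness among the decompositions with that structure.

Blind system identification (BSI) leads to such a question. For a convolutive mixture of independent white inputs, the fourth-order output cumulants have a decomposition with banded block-Hankel factors, which contain the channel coefficients [4]. The main theorem of Van Eeghem, Sørensen and De Lathauwer [5, Proposition III.2] guarantees uniqueness of this decomposition under three rank conditions, which allow more inputs than outputs. Its proof has two stages. A shift-invariance theorem, quoted from Liu and Xu [6], [7], reduces the ambiguity to one nonsingular matrix. That matrix then becomes a factor of an auxiliary tensor, to which the CPD uniqueness theorem of [1], [2] is applied. Related work treats convolutive extensions of tensor decompositions [8] and the coupling of statistics of different orders [9]. We know of no other proof of the theorem in [5].

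Our contribution is a proof that invokes neither quoted theorem. The key observation is that the rank-1 matrices generating the slices of the cumulant tensor are in echelon form, and that *their leading parts are rescaled columns of a matrix that is already assumed to have full column rank*. This replaces the whole shift-invariance stage, including its rank condition. The resulting statement is strictly stronger than [5, Proposition III.2].

The other ingredients are known. Searching the span of the slices for rank-1 matrices by means of $2\times2$ minors is the approach of [1], [2], and we use the compound matrix formulation of [3]. A recent slice-span proof of a classical uniqueness theorem appears in [10, Appendix B]. Adding conjugated slices follows [11] and [5]. Zero patterns have been exploited in extreme-lag cumulant formulas [12] and for tensors with banded factors [13], and our echelon argument is akin to the predictable degree property of polynomial bases [14].

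We close the introduction with notation and one fact about minors. Section II recalls the model. Section III gives the new proof and then treats general block-Hankel factors. Section IV notes a computational consequence.

### A. Notation

We write $\mathbf a$, $\mathbf A$ and $\mathcal A$ for a vector, a matrix and a tensor, and $\mathbf a_r$ for column $r$ of $\mathbf A$. The superscripts $T$ and $*$ indicate transposition and complex conjugation. We use $\circ$ for the outer product, $\otimes$ for the Kronecker product, and $\mathbf A\odot\mathbf B$ for the matrix with columns $\mathbf a_r\otimes\mathbf b_r$. Blocks are numbered from $0$. Removing the first block row of $\mathbf A$ gives $\overline{\mathbf A}$, and removing the last gives $\underline{\mathbf A}$. The second compound matrix $\mathcal C_2(\mathbf A)$ lists the $2\times2$ minors of $\mathbf A$, with row pairs and column pairs ordered lexicographically.

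### B. Canonical Polyadic Decomposition

A CPD is a shortest expression of a tensor as a sum of outer products. If its first two factor matrices are $\mathbf A$ and $\mathbf B$, each with $R$ columns, then the corresponding slices have the form $\mathbf A\operatorname{diag}(\mathbf x)\mathbf B^T$. We need only the following fact about such matrices, see [3, Lemmas 2.7, 2.8 and 3.1]. For $R=1$ its hypothesis is regarded as satisfied.

**Lemma I.1.** *Let $\mathcal C_2(\mathbf A)\odot\mathcal C_2(\mathbf B)$ have full column rank. If $\mathbf A\operatorname{diag}(\mathbf x)\mathbf B^T$ has rank at most one, then $\mathbf x$ has at most one nonzero entry.*

*Proof.* Put $\mathbf y=(x_rx_s)_{r<s}$. By the Cauchy–Binet formula $\mathcal C_2(\mathbf{UV})=\mathcal C_2(\mathbf U)\,\mathcal C_2(\mathbf V)$,

$$\mathbf 0=\mathcal C_2\big(\mathbf A\operatorname{diag}(\mathbf x)\mathbf B^T\big)=\mathcal C_2(\mathbf A)\operatorname{diag}(\mathbf y)\,\mathcal C_2(\mathbf B)^T .$$

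Stacking the rows gives $(\mathcal C_2(\mathbf A)\odot\mathcal C_2(\mathbf B))\,\mathbf y=\mathbf 0$, so $\mathbf y=\mathbf 0$. □

## II. Blind System Identification

We use the setting of [4], [5]. A system with $R$ inputs and $M$ outputs is described by

$$\mathbf y(n)=\sum_{l=0}^{L}\mathbf P^{(l)}\mathbf s(n-l)+\mathbf v(n),\qquad \mathbf P^{(l)}\in\mathbb C^{M\times R}.$$

The inputs are mutually independent, and each is a zero-mean, non-Gaussian, i.i.d. sequence. The noise $\mathbf v$ is Gaussian and independent of them. Input $r$ has fourth-order cumulant

$$\gamma_r=\mathrm E|s_r|^4-2\big(\mathrm E|s_r|^2\big)^2-\big|\mathrm E\,s_r^2\big|^2,$$

which is a real number.

Stack $\mathbf P^{(0)},\dots,\mathbf P^{(L)}$ into $\mathbf P\in\mathbb C^{M(L+1)\times R}$, so that $\mathbf p_r$ has blocks $\mathbf p_r^{(0)},\dots,\mathbf p_r^{(L)}\in\mathbb C^M$. Its zero-padded shifts are

$$\mathbf h_r^{(l)}=\begin{bmatrix}\mathbf 0_{M(L-l)}\\ \mathbf p_r\\ \mathbf 0_{Ml}\end{bmatrix}\in\mathbb C^{M(2L+1)},\qquad 0\le l\le L. \tag{1}$$

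They are the columns of the banded block-Hankel matrix $\mathbf H=[\mathbf H^{(0)},\dots,\mathbf H^{(L)}]$. The fourth-order output cumulants with lags between $-L$ and $L$ can be arranged as

$$\mathcal T=\sum_{r=1}^{R}\gamma_r\sum_{l=0}^{L}\mathbf p_r^{(l)*}\circ\mathbf h_r^{(l)}\circ\mathbf h_r^{(l)*}\circ\mathbf h_r^{(l)} . \tag{2}$$

From here on, we use only (1), (2) and the fact that the $\gamma_r$ are real.

An expression of the form (2) is a *Hankel-structured decomposition* with $R$ terms. The least possible number of terms is the *Hankel constrained rank* of $\mathcal T$. The decomposition is *unique* if every decomposition of this form with $R$ terms has parameter matrix $\widehat{\mathbf P}=\mathbf P\boldsymbol\Pi\boldsymbol\Delta$, for a permutation matrix $\boldsymbol\Pi$ and a nonsingular diagonal matrix $\boldsymbol\Delta$. We allow complex weights in the competing decompositions.

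To describe the slices of $\mathcal T$, put

$$\mathbf X_r^{(l)}=\mathbf h_r^{(l)*}\mathbf h_r^{(l)T},\qquad
\mathbf d_r^{(l)}=\begin{bmatrix}\gamma_r\,\mathbf p_r^{(l)*}\otimes\mathbf h_r^{(l)}\\ \gamma_r^*\,\mathbf p_r^{(l)}\otimes\mathbf h_r^{(l)*}\end{bmatrix}. \tag{3}$$

The vectors $\mathbf d_r^{(l)}$ are the $R(L+1)$ columns of the matrix $\mathbf D$ of [5, eq. (8)]. Let $\mathbf Y_1,\mathbf Y_2,\dots$ be the matrices obtained by fixing the first two indices of $\mathcal T$, followed by their conjugate transposes. Since each $\mathbf X_r^{(l)}$ is Hermitian, (2) gives

$$\mathbf Y_j=\sum_{r,l}\big(\mathbf d_r^{(l)}\big)_j\,\mathbf X_r^{(l)} . \tag{4}$$

The space $S=\operatorname{span}\{\mathbf Y_j\}$ depends only on $\mathcal T$, and every Hankel-structured decomposition of $\mathcal T$ satisfies

$$S\subseteq\operatorname{span}\{\mathbf X_r^{(l)}\}. \tag{5}$$

If $\mathbf D$ has full column rank, then a left inverse of $\mathbf D$ solves (4) for the $\mathbf X_r^{(l)}$, so equality holds in (5).

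## III. Identifiability condition for BSI

Proposition III.2 of [5] states that (2) is minimal and unique if the three matrices

$$\mathbf D,\qquad \mathbf N^*\odot\mathbf N,\qquad \mathcal C_2(\mathbf P^*)\odot\mathcal C_2(\mathbf P)$$

have full column rank, where

$$\mathbf N=\big[\,\underline{\mathbf H^{(0)}},\dots,\underline{\mathbf H^{(L)}},\overline{\mathbf H^{(L)}}\,\big]. \tag{6}$$

We prove this using only the first and the last matrix.

### A. Deterministic uniqueness condition

The following lemma says that the largest shift in a combination of the $\mathbf X_r^{(l)}$ cannot cancel. These matrices are partitioned into $M\times M$ blocks.

**Lemma III.1.** *Consider (2) with real $\gamma_r$, and let $\mathbf D$ have full column rank. Let $0\le k\le L$ and*

$$\mathbf X=\sum_{l=0}^{k}\sum_{r=1}^{R}a_{rl}\,\mathbf X_r^{(l)},\qquad (a_{1k},\dots,a_{Rk})\neq\mathbf 0 .$$

*Then block row $L-k$ or block column $L-k$ of $\mathbf X$ is nonzero.*

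*Proof.* By (1), block $L-k$ of $\mathbf h_r^{(l)}$ is zero for $l<k$ and equals $\mathbf p_r^{(0)}$ for $l=k$. The block row and block column in question are therefore

$$\sum_r a_{rk}\,\mathbf p_r^{(0)*}\mathbf h_r^{(k)T}\qquad\text{and}\qquad\sum_r a_{rk}\,\mathbf h_r^{(k)*}\mathbf p_r^{(0)T}.$$

The vectors $\mathbf h_r^{(k)}$ and $\mathbf h_r^{(0)}$ differ only in the position of the padding. Moreover, $\gamma_r$ is real, and it is nonzero because $\mathbf d_r^{(0)}\ne\mathbf 0$. By (3), the entries of the two matrices are thus, up to order, the entries of

$$\sum_r \frac{a_{rk}}{\gamma_r}\,\mathbf d_r^{(0)} .$$

This is a nontrivial combination of columns of $\mathbf D$, so it is nonzero. □

**Proposition III.2.** *Consider the cumulant tensor $\mathcal T$ in (2), with real weights $\gamma_r$. If*

$$\begin{cases}\mathbf D\text{ has full column rank},&\text{(7a)}\\ \mathcal C_2(\mathbf P^*)\odot\mathcal C_2(\mathbf P)\text{ has full column rank},&\text{(7b)}\end{cases}$$

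*then $\mathcal T$ has Hankel constrained rank $R$ and its Hankel-structured decomposition is unique.*

*Proof.* By Lemma III.1, no nontrivial combination of the $\mathbf X_r^{(l)}$ vanishes. By (7a) they span $S$, so they form a basis of $S$ and $\dim S=R(L+1)$.

Take any Hankel-structured decomposition of $\mathcal T$ with $\widehat R\le R$ terms, and mark its quantities with hats. By (5), the span of the $\widehat R(L+1)$ matrices $\widehat{\mathbf X}_s^{(l)}$ contains $S$. Hence $\widehat R=R$, which proves the claim about the rank, and these matrices form a second basis of $S$.

Fix $s$ and expand $\widehat{\mathbf X}_s^{(0)}$ in the first basis. Its block rows and block columns $0,\dots,L-1$ are zero, so by Lemma III.1 only the shift $l=0$ occurs. Removing the padding gives

$$\widehat{\mathbf p}_s^{\,*}\,\widehat{\mathbf p}_s^{\,T}=\sum_r a_{r0}\,\mathbf p_r^*\mathbf p_r^T=\mathbf P^*\operatorname{diag}(a_{10},\dots,a_{R0})\,\mathbf P^T .$$

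The left side has rank one, since a basis element is nonzero. By (7b) and Lemma I.1, exactly one $a_{r0}$ is nonzero. Therefore $\widehat{\mathbf p}_s=\delta_s\mathbf p_{\pi(s)}$ for some index $\pi(s)$ and some $\delta_s\neq0$. The $\widehat{\mathbf X}_s^{(0)}$ are linearly independent, so $\pi$ is injective and hence a permutation. Thus $\widehat{\mathbf P}=\mathbf P\boldsymbol\Pi\boldsymbol\Delta$. □

The weights are determined as well. Comparing the coefficients of $\mathbf X_{\pi(s)}^{(0)}$ in (4) for the two decompositions gives $\widehat\gamma_s|\delta_s|^4=\gamma_{\pi(s)}$, so the decompositions have the same terms.

Note that the omitted condition does not follow from (7a) and (7b). Take $M=L=1$, $R=2$, $\gamma_1=\gamma_2=1$, $\mathbf p_1=[1,1]^T$ and $\mathbf p_2=[1,\mathrm i]^T$. Then $\mathbf D$ consists of

$$\begin{bmatrix}0&0&1&-\mathrm i\\ 1&1&1&1\\ 1&\mathrm i&0&0\end{bmatrix}$$

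stacked on its complex conjugate. Rows 1, 3, 4 and 6 of $\mathbf D$ are linearly independent, so (7a) holds. Condition (7b) holds because $|\det\mathbf P|^2=2$. However, $\mathbf N^*\odot\mathbf N$ has size $4\times6$ and cannot have full column rank. Proposition III.2 is therefore strictly stronger than its counterpart in [5].

### B. General block-Hankel factors

The proof of the theorem of [5] is now complete. A remark following that theorem points out an extension to two block-Hankel factors that may differ and need not be banded. Lemma III.1 does not apply there, so we keep the condition on the shifted factors. For completeness, we prove the extension too. The shift-invariance step below is the result that [5] quotes from [6], [7], and we claim no novelty for it.

Call $\mathbf A=[\mathbf A^{(0)},\dots,\mathbf A^{(L)}]$ *block-Hankel of width $R$* if each $\mathbf A^{(l)}$ has $R$ columns and $\overline{\mathbf A^{(l)}}=\underline{\mathbf A^{(l+1)}}$ for $l<L$. Define $\mathbf N_{\mathbf A}$ from $\mathbf A$ as in (6). The number $L$ and the height of the block rows in each mode are fixed. Any further modes of the tensor are merged into a third factor $\mathbf E$.

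**Proposition III.3.** *Let $\mathbf Y=(\mathbf A\odot\mathbf B)\mathbf E^T$, with $\mathbf A$ and $\mathbf B$ block-Hankel of width $R$. Assume that*

$$\mathbf E,\qquad \mathbf N_{\mathbf A}\odot\mathbf N_{\mathbf B},\qquad \mathcal C_2(\mathbf A^{(0)})\odot\mathcal C_2(\mathbf B^{(0)})$$

*have full column rank. If also $\mathbf Y=(\widehat{\mathbf A}\odot\widehat{\mathbf B})\widehat{\mathbf E}^T$, with $\widehat{\mathbf A}$ and $\widehat{\mathbf B}$ block-Hankel of width $\widehat R\le R$, then $\widehat R=R$ and*

$$\widehat{\mathbf A}\odot\widehat{\mathbf B}=(\mathbf A\odot\mathbf B)\,\mathbf F,\qquad \mathbf E^T=\mathbf F\,\widehat{\mathbf E}^T, \tag{8}$$

*where $\mathbf F=\mathbf I_{L+1}\otimes\boldsymbol\Pi\boldsymbol\Delta$ for a permutation matrix $\boldsymbol\Pi$ and a nonsingular diagonal matrix $\boldsymbol\Delta$.*

*Proof.* The matrix $\mathbf W=\mathbf N_{\mathbf A}\odot\mathbf N_{\mathbf B}$ has $L+2$ block columns. The first $L+1$ form $\underline{\mathbf A}\odot\underline{\mathbf B}$ and the last $L+1$ form $\overline{\mathbf A}\odot\overline{\mathbf B}$. Both are obtained by selecting rows of $\mathbf A\odot\mathbf B$, which therefore has full column rank. So $\mathbf Y$ has rank $R(L+1)$. This forces $\widehat R=R$ and gives (8) for some nonsingular $\mathbf F$. Denote its $R\times R$ blocks by $\mathbf F_{lk}$.

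Apply the two row selections to the first identity in (8). Since $\widehat{\mathbf A}$ and $\widehat{\mathbf B}$ are block-Hankel, we obtain

$$\mathbf W\begin{bmatrix}\mathbf 0\\ \mathbf F_{0k}\\ \vdots\\ \mathbf F_{Lk}\end{bmatrix}=\mathbf W\begin{bmatrix}\mathbf F_{0,k+1}\\ \vdots\\ \mathbf F_{L,k+1}\\ \mathbf 0\end{bmatrix},\qquad 0\le k<L .$$

Cancelling $\mathbf W$ shows that $\mathbf F$ is block-Toeplitz and that its first and last block rows vanish off the diagonal. Hence $\mathbf F=\mathbf I_{L+1}\otimes\mathbf F_{00}$.

If $\mathbf x$ is column $s$ of $\mathbf F_{00}$, then (8) gives $\mathbf A^{(0)}\operatorname{diag}(\mathbf x)\mathbf B^{(0)T}=\widehat{\mathbf a}_s^{(0)}\widehat{\mathbf b}_s^{(0)T}$. By Lemma I.1, $\mathbf x$ has at most one nonzero entry. As $\mathbf F_{00}$ is nonsingular, it has the form $\boldsymbol\Pi\boldsymbol\Delta$. □

The choice $\mathbf A=\mathbf H^*$, $\mathbf B=\mathbf H$, $\mathbf E=\mathbf D$ is the vectorized form of (4). Under the three conditions of [5], Proposition III.3 thus also covers (2) with nonreal weights, although these do not arise as cumulants.

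## IV. Algorithm for BSI

For an exact cumulant tensor satisfying (7a), Lemma III.1 shows that a matrix in $S$ lies in $\operatorname{span}\{\mathbf X_1^{(0)},\dots,\mathbf X_R^{(0)}\}$ if and only if its first $L$ block rows and block columns vanish. These are linear equations on $S$. Take a basis of their solution space, remove the padding, and stack the rows of each basis matrix into a column. The result is

$$\mathbf Q=(\mathbf P^*\odot\mathbf P)\,\mathbf K$$

with $\mathbf K\in\mathbb C^{R\times R}$ nonsingular. This is the same third-order decomposition problem that the subspace methods of [5, Section IV] reach by solving shift equations. We make no claim about the accuracy of this reduction for estimated cumulants.

## V. Conclusions

The uniqueness theorem of [5] follows from an echelon argument, a dimension count and the Cauchy–Binet formula. For cumulant tensors, whose factors are banded and whose weights are real, full column rank of $\mathbf D$ already separates the shifts. Conditions (7a) and (7b) then suffice for minimality and uniqueness. For general block-Hankel factors, a short proof was given under all three rank conditions.
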